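# The number of subjects needed for efficient longitudinal regression with time-dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood methods for longitudinal data gain efficiency by combining all estimating equations that are valid for the type of a time-dependent covariate. We determine how many subjects any estimator needs to realize this gain in a linear model with one covariate, $n$ subjects and $m$ visits. When each type is imposed as an independence condition, the critical number is $d=m$ for types I and III, but $d=m(m+1)/2$ for type II. Let $m,n\to\infty$ with $d/n\to\alpha$, under fourth moment, concentration and identification conditions, and let the loss be truncated squared error. If $\alpha<1$, the minimax risk is exactly $1/(1-\alpha)$ times the usual asymptotic variance, and a leave-one-out estimator attains it. If that variance promises a gain of at least a fixed factor over working independence, then some gain can be guaranteed if and only if $\alpha<1$. For type II covariates and $n=o(m^2)$, no gain can be guaranteed even when the covariance matrix of the equations is well conditioned.

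## 1. Introduction

Longitudinal imaging studies often record covariates, such as whole brain volume, that change between visits and may be related to the response at other visits. Generalized estimating equations with a nondiagonal working covariance can then be biased [Pepe and Anderson (1994)]. Lai and Small (2007) divided such covariates into three types, according to which products of a covariate and a residual have mean zero. Shi et al. (2011) combined the valid products by an adjusted exponentially tilted empirical likelihood (AETEL), which needs no model for the temporal correlation. For a type II covariate observed at $m$ visits, they use $m(m+1)/2$ equations. Their Theorem 2.1 shows that, for fixed $m$, AETEL attains the optimal asymptotic variance for these equations [Chamberlain (1987)]. Their simulations show an efficiency of 1.82 relative to working independence.

A large literature lets the number of equations grow. Koenker and Machado (1999) and Donald, Imbens and Newey (2003) established efficiency when it grows much more slowly than the sample size. Bekker (1994) and Hahn (2002) allowed proportionally many instruments, and Alvarez and Arellano (2003) allowed order $m^2$ equations in dynamic panels. In those models homoskedasticity determines the weighting of the equations. The cost of learning $d$ weights from $n$ observations is known for Gaussian control variates, where least squares inflates the variance by $(n-2)/(n-d-2)$ [Lavenberg and Welch (1981)]. For prediction in linear regression, Mourtada (2022) obtained the exact minimax risk, and Dicker (2013) studied optimal equivariant shrinkage.

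These results leave two questions about Theorem 2.1 of Shi et al. The first is how far its efficiency statement can be extended by using a better estimator. The type II equations are built from only $2m$ measurements per subject, and a temporal covariance matrix can be learned once $n$ is much larger than $m$. One might therefore expect that many subjects to suffice. The second question is whether part of the gain survives when full efficiency is out of reach. Shrinkage or selection of equations might be expected to improve on working independence even with fewer subjects than equations.

In this paper we answer both questions for a linear model with one covariate. We impose each type as an independence condition, which makes the lower bounds stronger, and we use the regularity conditions of Section 2.3. For the first question, we show that the best estimator has, in the worst case, the variance that the usual theory assigns to $n-d$ subjects. Here $d=m$ for types I and III, and $d=m(m+1)/2$ for type II. Thus the middle type needs far more subjects than either of the others. For the second question, we show that $n=d$ is a sharp threshold. Below it, no method can guarantee any improvement over working independence, however large the promised gain.

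The factor $n/(n-d)$ is familiar from the Gaussian problems above. Our contributions are the separation of the covariate types, the threshold for any gain, and an estimator that attains the factor for non-Gaussian equations with an unknown Jacobian.

Section 2 presents the model, the estimator and the theorems. Section 3 constructs the least favorable examples, and Section 4 contains concluding remarks. All proofs are in the Supplement.

## 2. Model and methods

### 2.1. Estimating equations for the three types

At a given voxel we observe $(x_i,y_i)\in\mathbb R^m\times\mathbb R^m$ with

$$y_i=\beta x_i+e_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\beta\in\mathbb R$ and the $(x_i,e_i)$ are independent with a common unknown law $P$. For a generic subject we write $(x,e)$, with coordinates $x_s$ and $e_j$.

The estimating functions are $x_s(y_j-bx_j)$. One uses all pairs $(s,j)$ for type I, the pairs $s\ge j$ for type II, and the pairs $s=j$ for type III. We say that $P$ is of **strong type** I, II or III if $Ee=0$ and, respectively,

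- (I) $e$ is independent of $x$;
- (II) $(e_1,\dots,e_j)$ is independent of $(x_j,\dots,x_m)$ for every $j$;
- (III) $e_j$ is independent of $x_j$ for every $j$.

Each condition makes the corresponding equations unbiased, and (II) implies the sufficient condition for type II given by Shi et al. A type describes what the analyst may assume, so the three classes are nested.

For types II and III, let $g=(x_se_j)$ and $h=(x_sx_j)$, indexed by the pairs in use, and let $t=Eh$. For type I, let $g=e$ and $h=t=x$. In every case $g(b)=g-(b-\beta)h$ is observable and has dimension

$$d=\begin{cases}m&\text{for types I and III},\\ m(m+1)/2&\text{for type II}.\end{cases}$$

We assume that $V=Egg^T$ is nonsingular and define

$$\mathcal I(P)=E(t^TV^{-1}t),\qquad \mathcal I_0(P)=\frac{(E|x|^2)^2}{E(x^Te)^2},\qquad K(P)=\frac{\mathcal I(P)}{\mathcal I_0(P)},$$

all assumed finite and positive.

The asymptotic variance in Theorem 2.1 of Shi et al. is $1/(n\mathcal I)$. For types II and III this is immediate. For strong type I with $\Gamma=Exx^T$ nonsingular, the $m^2$ equations have covariance $\Gamma\otimes V$, so their information is $\operatorname{tr}(\Gamma V^{-1})=\mathcal I$. The working independence estimator

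$$\hat\beta_{\rm ind}=\sum_ix_i^Ty_i\Big/\sum_i|x_i|^2$$

has asymptotic variance $1/(n\mathcal I_0)$. Hence $K(P)\ge1$ is the gain promised by the fixed-$m$ theory.

### 2.2. A bound for every sample size

Let $d_0$ be the value of $d$ for $m-1$ visits. Thus $d_0=m-1$ for types I and III, and $d_0=m(m-1)/2$ for type II. We write $a_+=\max(a,0)$ and $1/0=\infty$.

**Theorem 2.1.** *Fix a type, $m\ge2$ and $n\ge1$. Every estimator $\hat\beta$ satisfies*

$$\sup_{\beta,P}\ \mathcal I(P)\,E(\hat\beta-\beta)^2\ \ge\ \frac1{(n-d_0)_+},$$

*where $P$ ranges over the laws of that strong type with all moments finite.*

With seven visits, as scheduled in the hippocampus study of Shi et al., learning the weights costs at least 21 subjects in the worst case for type II. The corresponding bound for the other two types is 6.

### 2.3. Leave-one-out estimation and the exact minimax risk

We now let $m,n\to\infty$ with $d/n\to\alpha\in[0,\infty]$. Put

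$$z=V^{-1/2}g,\qquad k=\mathcal I^{-1/2}V^{-1/2}h,\qquad \tau=\mathcal I^{-1/2}V^{-1/2}t .$$

Then $Ez=0$, $Ezz^T=\mathbf I$ and $E|\tau|^2=1$. For a random vector $p$, write $[p]=\sup_{|v|=1}\{E(v^Tp)^4\}^{1/4}$. The operator and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$.

Fix $C_0\ge4$ and a sequence $\delta_m\to0$ with $\delta_m\ge m^{-1/2}$. Let $\mathcal P_m$ be the class of laws of the given strong type that satisfy the following conditions.

- **(C1)** $[z]\le C_0$, $[k]\le C_0$, $E|\tau|^4\le C_0^4$ and $E|x|^4\le C_0^2(E|x|^2)^2$.
- **(C2)** $\operatorname{Var}(z^TBz)\le\delta_md^2$ for every symmetric $B$ with $\|B\|\le1$.
- **(C3)** $E|k-\tau|^2\le\delta_md$ and $K(P)\le\delta_md$.

Condition (C2) is the usual concentration condition for the Marchenko–Pastur law [Bai and Zhou (2008)]. Condition (C3) ensures that a small pilot sample determines $\beta$ and the Jacobian well enough to construct weights. The condition number of $V$ is unrestricted.

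For classes $\mathcal Q_m$ and a normalization $W\in\{\mathcal I,\mathcal I_0\}$, define the risk of a sequence of estimators by

$$R(\hat\beta;\mathcal Q,W)=\lim_{M\to\infty}\limsup_{m\to\infty}\ \sup_{\beta\in\mathbb R,\ P\in\mathcal Q_m}E\min\{nW(P)(\hat\beta-\beta)^2,\,M\}.$$

All our lower bounds on the risk also hold with $\liminf$ in place of $\limsup$.

For $\alpha<1$, our estimator has two stages.

Stage 1 uses $n_0=\lceil n\delta_m^{1/2}\rceil$ pilot subjects to compute the working independence estimate $\tilde\beta$. For types II and III, it also computes the pilot mean $\bar h$ of the vectors $h_i$.

Stage 2 uses the other $N=n-n_0$ subjects, relabeled $1,\dots,N$. Let $\hat t_i=x_i$ for type I and $\hat t_i=\bar h$ otherwise. Define $\hat\beta_{\rm loo}$ as the solution $b$ of the linear equation

$$\sum_{i=1}^N\hat t_i^T\hat V_{-i}^{-1}g_i(b)=0,\qquad \hat V_{-i}=\frac1N\sum_{l\ne i}g_l(\tilde\beta)g_l(\tilde\beta)^T. \tag{2.2}$$

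If (2.2) does not define a unique solution, set $\hat\beta_{\rm loo}=\tilde\beta$. The idea of omitting a subject from its own weight matrix comes from jackknife minimum distance estimation [Kézdi, Hahn and Solon (2002)].

**Theorem 2.2.** *For each of the three strong types, under (C1)–(C3), the following hold.*

*(a) Every sequence of estimators satisfies $R(\hat\beta;\mathcal P,\mathcal I)\ge1/(1-\alpha)_+$.*

*(b) If $\alpha<1$, then $R(\hat\beta_{\rm loo};\mathcal P,\mathcal I)=1/(1-\alpha)$.*

*(c) For types II and III, part (b) remains true when the strong type is replaced by the moment condition $Eg=0$.*

Theorem 2.2 shows that the variance $1/(n\mathcal I)$ is uniformly attainable if and only if $n/d\to\infty$. This means $n/m\to\infty$ for types I and III, and $n/m^2\to\infty$ for type II. By part (c), knowing the independence in (II) does not reduce the worst-case cost.

### 2.4. Comparison with working independence

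An estimator may be far from efficient and still be much better than $\hat\beta_{\rm ind}$. To examine this possibility, fix $K>1$ and let $\mathcal P_m^K=\{P\in\mathcal P_m:K(P)\ge K\}$. The gain that can be guaranteed on this class is

$$\operatorname{Eff}(K)=1\Big/\inf_{\hat\beta}R(\hat\beta;\mathcal P^K,\mathcal I_0),$$

where the estimator may depend on $K$.

**Theorem 2.3.** *For each of the three strong types, under (C1)–(C3), the following hold for every $K>1$.*

*(a) If $\alpha\ge1$, then $\operatorname{Eff}(K)=1$, and $\hat\beta_{\rm ind}$ is asymptotically minimax.*

*(b) If $\alpha<1$, then*

$$1<(1-\alpha)K+\frac{\alpha^2K}{K-1+\alpha}\ \le\ \operatorname{Eff}(K)\ \le\ (1-\alpha)K+\alpha. \tag{2.3}$$

*The lower bound in (2.3) is guaranteed by $(1-\lambda)\hat\beta_{\rm ind}+\lambda\hat\beta_{\rm loo}$ with*

$$\lambda=\frac{(K-1)(1-\alpha)}{(K-1)(1-\alpha)+\alpha}.$$

The threshold $\alpha=1$ does not depend on $K$. Part (a) covers every procedure, including penalized empirical likelihood and data-driven selection of equations. The two bounds in (2.3) differ by at most $\alpha(1-\alpha)\le1/4$. For instance, if $K=1.82$ and there are two subjects per equation, the guaranteed gain lies between 1.25 and 1.41.

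The laws used to prove Theorem 2.3 have a nearly singular $V$. The next theorem shows that the order $m^2$ does not depend on this feature.

**Theorem 2.4.** *Let $K>1$, $m\to\infty$ and $n=o(m^2)$. There are nonempty classes $\mathcal Q_m$ of laws of strong type II with the following properties.*

*(a) Uniformly over $\mathcal Q_m$, we have $Exx^T=\mathbf I$, the matrix $Eee^T$ is diagonal with entries $1+o(1)$, and $K(P)\to K$.*

*(b) For large $m$, all eigenvalues of $V$ lie in $[1/(4K),\,2]$.*

*(c) Every sequence of estimators satisfies $R(\hat\beta;\mathcal Q,\mathcal I_0)\ge1$.*

## 3. Least favorable examples

### 3.1. Example I: One precise equation

Let $x_1,\dots,x_{m-1}$, $e_1,\dots,e_{m-1}$ and $u$ be independent $N(0,1)$ variables, and let $\sigma$ be an independent random sign. Define $\phi\in\mathbb R^{d_0}$ by

$$\phi=\begin{cases}(\sigma e_j)_{j<m}&\text{for type I},\\ (x_se_j)_{j\le s<m}&\text{for type II},\\ (x_je_j)_{j<m}&\text{for type III}.\end{cases}$$

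For $a\in\mathbb R^{d_0}$ and $L,\eta>0$, let $P_a$ be the law obtained by setting

$$x_m=L\sigma,\qquad e_m=\sigma(a^T\phi+\eta u). \tag{3.1}$$

Each $P_a$ has the required strong type. For type I, $e_m=\sum_{j<m}a_je_j+\eta\sigma u$, and $\sigma u$ is independent of $\sigma$. For types II and III, the vector $(e_1,\dots,e_{m-1})$ is independent of $x$. Moreover, changing the signs of $x_1,\dots,x_{m-1},\sigma,u$ preserves their law, fixes $e$ and reverses $x_m$. Hence $e$ is independent of $x_m$, and (II) holds.

The combination $x_me_m/L-a^T\phi=\eta u$ is a very precise estimating equation, but using it requires knowledge of $a$. When $n\le d_0$, some $a$ fits the sample exactly, so the noise $\eta u$ is hidden.

The example also shows why the types differ. Under (I), the last error may depend only on the $m-1$ earlier errors. Under (III), the benchmark $\mathcal I$ involves only $m$ equations. Under (II), the last error may depend on order $m^2$ earlier products, and the benchmark uses them all.

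### 3.2. Example II: Many moderately precise equations

Let $m_0=\lfloor m/2\rfloor$, $m_1=m-m_0$ and $\eta^2=1/(2K-1)$. For $j\le m_0$, let $x_j$ and $e_j$ be standard normal. For $j>m_0$, let $x_j$ be a random sign and let $u_j$ be standard normal. All these variables are independent.

Put $\phi=(x_se_j)_{j<s\le m_0}$, which has dimension $d_1=m_0(m_0-1)/2$. For a $d_1\times m_1$ matrix $A$ with columns $a_j$, define $P_A$ by

$$e_j=x_j(a_j^T\phi+\eta u_j),\qquad j>m_0. \tag{3.2}$$

This law has strong type II. For $j\le m_0$, condition (II) is clear. For $j>m_0$, changing the signs of $x_1,\dots,x_j$ and of all the $u$'s fixes $(e_1,\dots,e_j)$ and reverses $x_j$. The later covariates are independent of $(e_1,\dots,e_j,x_j)$.

In both examples, the errors given the covariates are Gaussian with mean zero. The only unknown nuisance parameter is their conditional covariance matrix.

## 4. Discussion

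We have determined the worst-case cost of efficient estimation without a model for temporal dependence. In model (2.1) under (C1)–(C3), it is asymptotically $d$ subjects, and with fewer than $d$ subjects working independence is minimax. This is consistent with Shi et al. (2011), whose theorem fixes $m$ and $P$. It limits the range in which any estimator can satisfy a uniform version of that theorem.

Independence is essential to the small cost for type I. If only the type I moment conditions are assumed, one may take $\phi=(x_se_j)_{s,j<m}$ in (3.1). The proof of Theorem 2.1 then gives the same bound with $d_0=(m-1)^2$.

Several questions remain open. We have not closed the gap in (2.3), nor determined the risk of AETEL itself when $d/n\to\alpha>0$. Our type II examples are neither stationary nor jointly Gaussian, and either restriction might lower the cost. Extensions to several covariates, unequal visit schedules and pooling across voxels would also be useful.

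## Supplement: Proofs of Theorems 2.1–2.4

Below, $C$ denotes a constant that does not depend on $m$. We use the Efron–Stein, bounded differences and Gaussian Poincaré inequalities [Boucheron, Lugosi and Massart (2013)], together with two further facts.

*Hypercontractivity* [O'Donnell (2014)]. A polynomial $f$ of degree at most two in independent standard normal variables and random signs satisfies $(Ef^4)^{1/4}\le3(Ef^2)^{1/2}$.

*The small-ball inequality* [Koltchinskii and Mendelson (2015); Tropp (2015), Proposition 5.1]. Let $p_1,\dots,p_N$ be i.i.d. vectors with $\Pr(|v^Tp_1|\ge1/2)\ge\pi_0$ for all $v$ in a set $\mathcal E$. Let $\zeta=N^{-1/2}\sum_l\sigma_lp_l$, with independent random signs $\sigma_l$. For $r>0$, with probability at least $1-e^{-r^2/2}$,

$$\inf_{v\in\mathcal E}\Big\{\sum_l(v^Tp_l)^2\Big\}^{1/2}\ge\frac{\pi_0\sqrt N-r}{4}-2E\sup_{v\in\mathcal E}v^T\zeta. \tag{S.1}$$

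### S.1. Two lemmas

Let $\mu_\alpha$ be the Marchenko–Pastur law with ratio $\alpha$, where $\mu_0$ is the point mass at 1. For $\rho>0$, the integral $b(\rho)=\int(y+\rho)^{-1}d\mu_\alpha(y)$ is the unique positive root of

$$\rho b+\frac b{1+\alpha b}=1. \tag{S.2}$$

The mass of $\mu_\alpha$ at zero is $(1-1/\alpha)_+$. If $\alpha<1$, its support lies in $[(1-\sqrt\alpha)^2,\infty)$, and its moments of orders $-1$ and $-2$ are $(1-\alpha)^{-1}$ and $(1-\alpha)^{-3}$.

Part (a) of the next lemma follows the standard resolvent argument. We include it to have the statement under our assumptions.

**Lemma 1.** *Let $p_1,\dots,p_N$ be i.i.d. in $\mathbb R^d$, with $N\to\infty$ and $d/N\to\alpha<\infty$. Suppose that $[p_1]\le C$, that $\|Ep_1p_1^T-\mathbf I\|\to0$, and that $E|p_1^TBp_1-\operatorname{tr}B|=o(d)$ uniformly over symmetric $B$ with $\|B\|\le1$. Put $S=N^{-1}\sum_lp_lp_l^T$.*

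*(a) For continuous $f$ on $[0,\infty)$ vanishing at infinity, $E|v^Tf(S)v-\int f\,d\mu_\alpha|\to0$ uniformly over unit vectors $v$.*

*(b) Let $\alpha<1$ and let $c>0$ be sufficiently small. Then $\Pr\{\lambda_{\min}(S)<c\}\le2e^{-cN}$ for large $N$. Moreover, $G=S^{-1}1\{\lambda_{\min}(S)\ge c\}$ satisfies, uniformly over unit vectors $v,v'$,*

$$E\Big|v^TGv'-\frac{v^Tv'}{1-\alpha}\Big|\to0,\qquad E\Big|v^TG^2v-\frac1{(1-\alpha)^3}\Big|\to0.$$

*Proof.* (a) Fix $\rho>0$. Let $F=(S+\rho\mathbf I)^{-1}$, and let $F_1$ be the same matrix with $p_1$ omitted. By the Sherman–Morrison formula,

$$0\le v^T(F_1-F)v\le(v^TF_1p_1)^2/N,$$

and the right side has $L^2$ norm $O(1/N)$. Hence $\|EF-EF_1\|=O(1/N)$, and the Efron–Stein inequality gives $\operatorname{Var}(v^TFv)=O(1/N)$.

Put $b_N=E\operatorname{tr}F/d$ and $q=p_1^TF_1p_1/N$. Averaging over a basis shows that $\operatorname{tr}F_1/d-b_N\to0$ in $L^2$. The assumption on quadratic forms then gives $q-\alpha b_N\to0$ in $L^1$. Therefore, in operator norm,

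$$\mathbf I=\rho EF+E\frac{F_1p_1p_1^T}{1+q}=\Big(\rho+\frac1{1+\alpha b_N}\Big)EF+o(1).$$

The last step uses the Cauchy–Schwarz inequality and $[p_1]\le C$.

Taking traces and using (S.2), we obtain $b_N\to b(\rho)$, and then $\|EF-b(\rho)\mathbf I\|\to0$. This proves (a) for $f(y)=(y+\rho)^{-1}$. These functions span a uniformly dense subspace by the Stone–Weierstrass theorem, so (a) follows.

(b) Let $N_1=\lfloor(1+\alpha)N/2\rfloor$, $N_2=N-N_1$ and $Q=N^{-1}\sum_{l\le N_1}p_lp_l^T$. Since $\lim d/N_1<1$, part (a) gives $c_1>0$ such that the number $\ell$ of eigenvalues of $Q$ below $c_1$ satisfies $E\ell=o(N)$. Replacing one observation changes $\ell$ by at most one. Thus, for fixed $\varepsilon>0$ and large $N$,

$$\Pr(\ell>\varepsilon N)\le e^{-\varepsilon^2N/2}.$$

Condition on $Q$ with $\ell\le\varepsilon N$. Apply (S.1) to the other $N_2$ observations and to

$$\mathcal E=\{v:|v|=1,\ v^TQv\le\varepsilon c_1\},$$

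if this set is nonempty. The Paley–Zygmund inequality supplies a constant $\pi_0>0$. Each $v\in\mathcal E$ is within distance $\sqrt\varepsilon$ of the span of the lowest $\ell$ eigenvectors of $Q$, and $\|E\zeta\zeta^T\|\le2$. Hence

$$E\sup_{v\in\mathcal E}v^T\zeta\le\sqrt{2\ell}+\sqrt{2\varepsilon d}\le3\sqrt{\varepsilon N}.$$

Take $r=\pi_0\sqrt{N_2}/2$. For small $\varepsilon$, the right side of (S.1) is at least $\pi_0\sqrt{N_2}/16$. Unit vectors outside $\mathcal E$ satisfy $v^TSv\ge\varepsilon c_1$. This proves the eigenvalue bound.

The two limits follow from (a), applied to $f(y)=1/\max(y,c)$ and to $f^2$, and from polarization. ∎

For the second lemma, give the parameter $a$ of Example I, or $A$ of Example II, a Gaussian prior. The parameter is drawn once for the whole sample. The resulting mixture density of the responses, given the covariates, is positive and smooth in $\beta$. Its Fisher information $J$, averaged over the covariates, does not depend on $\beta$, because $\beta$ acts by the shift $y_i\mapsto y_i+\beta x_i$.

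**Lemma 2.** *Let $\mathcal A$ have prior probability at least $1-\varepsilon$. For all $w,M>0$ and every estimator,*

$$\sup_{\beta,\ a\in\mathcal A}E\min\{w(\hat\beta-\beta)^2,M\}\ge\frac1{J/w+4\pi^2/M}-\varepsilon M.$$

*Proof.* Let $B=(M/w)^{1/2}/2$, and give $\beta$ the prior density $B^{-1}\cos^2\{\pi\beta/(2B)\}$ on $[-B,B]$. Its Fisher information is $\pi^2/B^2$. Projecting $\hat\beta$ onto $[-B,B]$ does not increase the loss and makes the truncation inactive.

By the van Trees inequality [Gill and Levit (1995)], the Bayes mean squared error is at least $1/(J+\pi^2/B^2)$. The parameters outside $\mathcal A$ contribute at most $\varepsilon M$ to the Bayes risk under the truncated loss. ∎

### S.2. Information in Example I

Let $\psi$ be the vector obtained from $\phi$ by replacing each $e_j$ with $x_j$, and let $\gamma=E\psi$. Then $E|\psi|^2\le3d_0$ and $|\gamma|^2\le d_0$.

An invertible linear map takes $g$ to a vector $z^*$ with identity covariance. The table gives $z^*$ and the image $h^*$ of $h$ under the same map.

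| Type | $z^*$ | $h^*$ |
|---|---|---|
| I | $((e_j)_{j<m},\ \sigma u)$ | $((x_j)_{j<m},\ (L\sigma-\sum_ja_jx_j)/\eta)$ |
| II | $(\phi,\ (\sigma e_j)_{j<m},\ u)$ | $(\psi,\ (\sigma x_j)_{j<m},\ (L-a^T\psi)/\eta)$ |
| III | $(\phi,\ u)$ | $(\psi,\ (L-a^T\psi)/\eta)$ |

Up to a common orthogonal transformation, $z=z^*$ and $k=h^*/\sqrt{\mathcal I}$. Consequently,

$$\mathcal I(P_a)=m-1+\frac1{\eta^2}\begin{cases}L^2+|a|^2&\text{for type I},\\ (L-a^T\gamma)^2&\text{for types II and III}.\end{cases} \tag{S.3}$$

Take the prior $a\sim N(0,\mathbf I/d_0)$, so that $\operatorname{Var}(a^T\gamma)\le1$. Let $\Phi$ be the $n\times d_0$ matrix with rows $\phi_i^T$, and put

$$H=\Phi\Phi^T/d_0+\eta^2\mathbf I,\qquad \nu=\eta^2E\operatorname{tr}H^{-1}.$$

**Lemma 3.** *In Example I,*

$$J\le n(m-1)+\frac{L^2}{\eta^2}\Big(\sqrt\nu+\frac{\sqrt{3n}}L\Big)^2.$$

*Proof.* When $a$ is known, the score for $\beta$ is $T_0+(L/\eta)T_1-T_2/\eta$, where

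$$T_0=\sum_i\sum_{j<m}x_{ij}e_{ij},\qquad T_1=\sum_iu_i,\qquad T_2=\sum_iu_i\,a^T\psi_i.$$

The mixture score is its conditional expectation given the data. At fixed $\beta$, the term $T_0$ is a function of the data. It has second moment $n(m-1)$ and is uncorrelated with $T_1$ and $T_2$. Also,

$$E\{E(T_2\mid\text{data})^2\}\le ET_2^2=nE|\psi|^2/d_0\le3n.$$

At fixed $\beta$, the data are equivalent to the covariates, the errors at the first $m-1$ visits, and the vector $Y=\Phi a+\eta(u_1,\dots,u_n)^T$. Gaussian conditioning gives

$$E(T_1\mid\text{data})=\eta\mathbf 1^TH^{-1}Y,$$

which has second moment $\eta^2E(\mathbf 1^TH^{-1}\mathbf 1)$. The rows of $\Phi$ are independent and symmetrically distributed, so the off-diagonal entries of $H^{-1}$ have mean zero. This second moment therefore equals $\nu$. The triangle inequality in $L^2$ completes the proof. ∎

*Proof of Theorem 2.1.* Fix $m$ and $n$, set $\eta=1/L$, and let $L\to\infty$. No nonzero linear form in $\phi$ vanishes with positive probability, so $\Phi$ has rank $\min(n,d_0)$ almost surely. By dominated convergence, $\nu\to(n-d_0)_+$.

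The set $\mathcal A=\{a:|a^T\gamma|\le\sqrt L\}$ has prior probability tending to one. On it, (S.3) gives $\mathcal I(P_a)\ge w:=(L-\sqrt L)^2/\eta^2$. Lemma 3 gives $\limsup J/w\le(n-d_0)_+$. Apply Lemma 2, letting first $L\to\infty$ and then $M\to\infty$. ∎

### S.3. The lower bounds on the risk in Theorems 2.2 and 2.3

Fix $K'>1$. In Example I, take

$$L=m^{1/4},\qquad \eta^2=\frac{L^2}{(K'-1)m},\qquad \mathcal A=\{a:|a|\le2,\ |a^T\gamma|\le\sqrt L\}.$$

Then $\eta\to0$, and the prior probability of $\mathcal A$ tends to one. All estimates below are uniform over $\mathcal A$.

*Step 1: the promised gain.* By (S.3), $\mathcal I/m\to K'$. We have $E|x|^2=m-1+L^2$, and $x_me_m$ has $L^2$ norm $O(L)=o(\sqrt m)$. Hence $\mathcal I_0/m\to1$ and $K(P_a)\to K'$.

*Step 2: $P_a\in\mathcal P_m$ for large $m$.* The coordinates of $z^*$ and $h^*$ are polynomials of degree at most two. Hypercontractivity gives $[z]\le3$. Clearly $E|x|^4\le3(E|x|^2)^2$.

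For type I, $k=\tau$ and $E|\tau|^2=1$. Hypercontractivity and Minkowski's inequality give $[k]\le(E|\tau|^4)^{1/4}\le3$.

For types II and III, $\tau=Ek$ is a unit vector. The coordinates of $h^*$ other than the last are uncorrelated, with variances at most 2. Thus

$$\|\operatorname{Cov}k\|\le\frac{2(1+|a|/\eta)^2}{\mathcal I}\to0,\qquad E|k-\tau|^2\le\frac{2d+2|a|^2/\eta^2}{\mathcal I}=O(d/m).$$

In particular $[k]\le3+o(1)$. This proves (C1) and (C3) for all three types.

For (C2), the conditional law of $z^*$ given $\sigma$ does not depend on $\sigma$, so we may set $\sigma=1$. Let $\Lambda$ be the Jacobian matrix of $z^*$ with respect to the underlying normal variables. For $\|B\|\le1$, the Poincaré inequality gives

$$\operatorname{Var}(z^{*T}Bz^*)\le4E(|z^*|^2\|\Lambda\|^2)\le Cd\,(E\|\Lambda\|^4)^{1/2}.$$

For types I, II and III, respectively, $\|\Lambda\|^2$ is at most

$$1,\qquad C\Big\{1+\sum_{j<m}(x_j^2+e_j^2)\Big\},\qquad 1+\max_{j<m}(x_j^2+e_j^2).$$

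The variance is therefore $O(d)$, $O(dm)$ and $O(d\log m)$, respectively. In each case it is $o(m^{-1/2}d^2)$, which proves (C2).

*Step 3: $\limsup\nu/n\le(1-\alpha)_+$.* For $\alpha=0$, this follows from $\nu\le n$.

Let $0<\alpha<\infty$. By Step 2, $\phi$ satisfies the assumptions of Lemma 1, and $d_0/n\to\alpha$. For fixed $\rho>0$, eventually $\eta^2d_0/n\le\rho$. Hence

$$\frac\nu n\le\frac1nE\Big\{n-d_0+\rho\operatorname{tr}(\Phi^T\Phi/n+\rho\mathbf I)^{-1}\Big\}\to1-\alpha+\alpha\rho b(\rho).$$

As $\rho\downarrow0$, the right side tends to $1-\alpha+\alpha\mu_\alpha(\{0\})=(1-\alpha)_+$.

Finally, $\nu/n=\eta^2E(H^{-1})_{11}$, and $1/(H^{-1})_{11}$ is the conditional variance of $Y_1$ given $Y_2,\dots,Y_n$ and $\Phi$. Thus $\nu/n$ is nondecreasing in $n$. The case $\alpha=\infty$ follows by comparison with $n=d_0$.

*Step 4: conclusion.* Lemma 3 and Step 3 give

$$\limsup\frac J{nm}\le1+(1-\alpha)_+(K'-1).$$

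Apply Lemma 2 with $w=n\inf_{\mathcal A}\mathcal I(P_a)$, and then with $w=n\inf_{\mathcal A}\mathcal I_0(P_a)$. For every sequence of estimators and every $K'>K$, we obtain

$$R(\hat\beta;\mathcal P,\mathcal I)\ge\frac{K'}{1+(1-\alpha)_+(K'-1)},\qquad R(\hat\beta;\mathcal P^K,\mathcal I_0)\ge\frac1{1+(1-\alpha)_+(K'-1)}.$$

Letting $K'\to\infty$ in the first inequality proves Theorem 2.2(a). Letting $K'\downarrow K$ in the second proves the upper bounds on $\operatorname{Eff}(K)$ in both parts of Theorem 2.3. ∎

### S.4. Proof of Theorem 2.2(b) and (c)

It suffices to bound the risk along an arbitrary sequence of laws in the class. For types II and III we use only $Eg=0$ and (C1)–(C3). The estimator is shift equivariant, so we take $\beta=0$.

*Step 1: the pilot sample.* Put $\Delta=\sqrt{\mathcal I}\,\tilde\beta$ and $\hat\tau_i=\mathcal I^{-1/2}V^{-1/2}\hat t_i$. By (C1) and (C3),

$$\Delta^2=O_p\{K(P)/n_0\}=o_p(1).$$

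For types II and III, $E|\hat\tau_i-\tau|^2=E|k-\tau|^2/n_0\to0$. For type I, $\hat\tau_i=\tau_i$.

Because the loss is bounded, we may condition on an arbitrary sequence of pilot samples along which these errors tend to zero. In every case $\hat\tau_i$ is then independent of $z_i$, and $E|\hat\tau_i|^2\to1$.

Let $p_i=z_i-\Delta k_i$. Then $[p_i-z_i]\to0$ and, for $\|B\|\le1$,

$$E|p_i^TBp_i-z_i^TBz_i|\le C|\Delta|d.$$

By (C2), Lemma 1 applies to the $p_i$. It also applies when one or two summands are omitted from $S$.

Let $S_i$ and $S_{12}$ omit the indicated subjects. Let $G_i$ and $G_{12}$ be their truncated inverses, defined as in Lemma 1(b) with a common $c$. By a union bound, $G_i=S_i^{-1}$ for all $i$ with probability tending to one. On that event, provided $D\ne0$,

$$\sqrt{N\mathcal I}\,\hat\beta_{\rm loo}=\frac UD,\qquad U=\frac1{\sqrt N}\sum_i\hat\tau_i^TG_iz_i,\qquad D=\frac1N\sum_i\hat\tau_i^TG_ik_i. \tag{S.4}$$

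*Step 2: covariance between two summands.* Let $\xi_i$ be a fixed vector function of subject $i$ that has mean zero, is independent of $\hat\tau_i$, and satisfies $\|\operatorname{Cov}\xi_i\|\le C$. Put

$$X_i=\hat\tau_i^TG_i\xi_i,\qquad G=G_{12},\qquad X_i'=\hat\tau_i^TG\xi_i\quad(i=1,2).$$

Both $X_i$ and $X_i'$ have mean zero given all subjects other than $i$. Moreover, $X_1'$ does not involve subject 2, and $X_2'$ does not involve subject 1. Therefore

$$EX_1X_2=E(X_1-X_1')(X_2-X_2'). \tag{S.5}$$

The event $\lambda_{\min}(S_{12})<c$ is independent of subjects 1 and 2, and all truncated inverses have norm at most $1/c$. This event contributes $O(e^{-cN})$ to (S.5). On its complement,

$$X_1-X_1'=-\frac{\kappa_2}N(\hat\tau_1^TGp_2)(p_2^TG\xi_1),\qquad \kappa_2=\frac1{1+p_2^TGp_2/N}\in(0,1], \tag{S.6}$$

and symmetrically for $X_2-X_2'$.

Let $p,p'$ be vector functions of subject 2, and let $\chi$ be a scalar function of subject 2 and $G$. Integrating first over $\xi_1$ and then using the Cauchy–Schwarz inequality gives

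$$E\{\chi^2(\hat\tau_1^TGp)^2(p'^TG\xi_1)^2\mid G\}\le C[p]^2\{E(\chi^4|p'|^4\mid G)\}^{1/2}. \tag{S.7}$$

Also $(E|p'|^4)^{1/2}\le d[p']^2$. Hence (S.6) has second moment $O(d/N^2)$, and

$$EX_1^2=O(1),\qquad EX_1X_2=O(1/N). \tag{S.8}$$

*Step 3: the denominator.* For type I, Lemma 1(b) shows that $D$ differs from $N^{-1}\sum_i|\tau_i|^2/(1-\alpha)$ by $o(1)$ in $L^1$. By (C1), $N^{-1}\sum_i|\tau_i|^2\to1$ in probability.

For types II and III, $\hat\tau_i$ is a fixed vector. Write $k_i=\tau+\xi_i$. The contribution of the $\xi_i$ to $D$ is $o_p(1)$ by (S.8). The contribution of $\tau$ tends to $1/(1-\alpha)$ by Lemma 1(b).

Thus $D\to1/(1-\alpha)$ in probability for every type.

*Step 4: the numerator.* Take $\xi_i=z_i$. By Lemma 1(b),

$$EX_1^2=E\hat\tau_1^TG_1^2\hat\tau_1\to(1-\alpha)^{-3}.$$

We now improve (S.8) to $EX_1X_2=o(1/N)$.

Let $\kappa=1/(1+\operatorname{tr}G/N)$. The difference $\kappa_2-\kappa$ is bounded and tends to zero in conditional probability, uniformly in $G$. By (C2), $|z_2|^2/d\to1$ in $L^2$. Hence, uniformly in $G$,

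$$E\{(\kappa_2-\kappa)^4|z_2|^4\mid G\}=o(d^2).$$

By (S.7) and $[p_2-z_2]\to0$, we may therefore replace $p_2$ by $z_2$ in the two linear factors of (S.6), and then replace $\kappa_2$ by $\kappa$. The resulting error has $L^2$ norm $o(N^{-1/2})$. The same holds for $X_2-X_2'$.

Define the symmetric matrix $T(v)=E\{(v^Tz)zz^T\}$. Since $z_1,z_2,\hat\tau_1,\hat\tau_2$ and $G$ are independent,

$$\begin{aligned}EX_1X_2&=N^{-2}E\{\kappa^2(\hat\tau_1^TGz_2)(\hat\tau_2^TGz_1)(z_1^TGz_2)^2\}+o(1/N)\\ &=N^{-2}E\big[\kappa^2\operatorname{tr}\{G\,T(G\hat\tau_1)\,G\,T(G\hat\tau_2)\}\big]+o(1/N).\end{aligned}$$

Condition (C1) gives $\|T(v)\|\le C_0^2|v|$. Since $Ez=0$, condition (C2) gives

$$\|T(v)\|_F^2=\operatorname{Cov}\{v^Tz,\ z^TT(v)z\}\le C_0^2\delta_m^{1/2}d\,|v|^2.$$

The expected trace is thus $o(d)$, and $EX_1X_2=o(1/N)$. It follows that $EU^2\to(1-\alpha)^{-3}$.

Combining this with (S.4), Step 3 and $N/n\to1$, we obtain

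$$\sqrt{n\mathcal I}\,\hat\beta_{\rm loo}=U^*+o_p(1),\qquad U^*=(1-\alpha)U,\qquad EU^{*2}\to\frac1{1-\alpha}. \tag{S.9}$$

The function $y\mapsto\min(y^2,M)$ is bounded and Lipschitz. Hence the limiting risk is at most $1/(1-\alpha)$ for every $M$. Equality follows from part (a). ∎

### S.5. Completion of the proof of Theorem 2.3

Again take $\beta=0$, and put $s_0^2=E(x^Te)^2$. By (C1),

$$\sqrt{n\mathcal I_0}\,\hat\beta_{\rm ind}=n^{-1/2}\sum_{i=1}^nx_i^Te_i/s_0+o_p(1).$$

The leading term has second moment one. Together with Section S.3, this proves part (a).

Now let $\alpha<1$. The pilot subjects contribute $o_p(1)$ to the last display, so we may replace its leading term by

$$U_0=N^{-1/2}\sum_{i=1}^N\omega_i^Tz_i,\qquad EU_0^2=1.$$

Here $\omega_i=V^{1/2}x_i/s_0$ for type I. For types II and III, $\omega_i=V^{1/2}\iota/s_0$, where $\iota$ is the indicator vector of the pairs $s=j$. In every case $(\hat\tau_i,\omega_i)$ is independent of $z_i$, and

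$$E|\omega_i|^2=1,\qquad E\tau_i^T\omega_i=\frac{E|x|^2}{s_0\sqrt{\mathcal I}}=K(P)^{-1/2}.$$

Each summand of $U$ has mean zero given the other subjects. Thus Lemma 1(b) gives

$$EU^*U_0=(1-\alpha)E\hat\tau_1^TG_1\omega_1=K(P)^{-1/2}+o(1).$$

By (S.9), the combined estimator multiplied by $\sqrt{n\mathcal I_0}$ equals

$$(1-\lambda)U_0+\lambda K(P)^{-1/2}U^*+o_p(1).$$

For $0\le\lambda\le1$ and $K(P)\ge K$, its limiting risk is therefore at most

$$(1-\lambda)^2+\frac1K\Big\{2\lambda(1-\lambda)+\frac{\lambda^2}{1-\alpha}\Big\}.$$

This quadratic equals one at $\lambda=0$ and has negative derivative there. It is minimized at the $\lambda$ of Theorem 2.3, where it equals

$$\frac{K-1+\alpha}{K\{(K-1)(1-\alpha)+\alpha\}}<1.$$

The reciprocal is the lower bound in (2.3). ∎

### S.6. Proof of Theorem 2.4

In Example II, give the entries of $A$ independent $N(0,(1-\eta^2)/d_1)$ priors. Since $m_1/d_1\to0$, the standard bounds for Gaussian singular values give $\|A^TA-(1-\eta^2)\mathbf I\|\to0$ in probability [Vershynin (2018), Theorem 4.6.1]. Choose $\varepsilon_m\to0$ slowly enough that

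$$\mathcal A=\{A:\|A^TA-(1-\eta^2)\mathbf I\|\le\varepsilon_m\}$$

has prior probability tending to one. Let $\mathcal Q_m=\{P_A:A\in\mathcal A\}$.

*Parts (a) and (b).* The random signs give the statements about $Exx^T$ and $Eee^T$. The vector formed by $\phi$ and $(x_je_j)_{j>m_0}$ has covariance matrix

$$\begin{pmatrix}\mathbf I&A\\A^T&A^TA+\eta^2\mathbf I\end{pmatrix}.$$

Every other coordinate of $g$ is uncorrelated with all the rest and has variance $1+o(1)$. By the singular value decomposition of $A$, each eigenvalue of $V$ is within $o(1)$ of $1$ or of $1\pm(1-\eta^2)^{1/2}$. This proves (b), because $1-(1-\eta^2)^{1/2}\ge\eta^2/2>1/(4K)$.

The vector $Eh$ is the indicator of the pairs $s=j$. Block inversion and a direct calculation give

$$\mathcal I=m_0+\frac{m_1}{\eta^2},\qquad \mathcal I_0=\frac{m^2}{m_0+\mathbf 1^T(A^TA+\eta^2\mathbf I)\mathbf 1}.$$

Hence $\mathcal I/m\to K$ and $\mathcal I_0/m\to1$, which completes (a).

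*Part (c).* Under the mixture, condition on all covariates and on the responses at the first $m_0$ visits. The vectors $(x_{ij}y_{ij})_{i\le n}$, for $j>m_0$, are then independent $N(\beta\mathbf 1,H)$, where now

$$H=(1-\eta^2)\Phi\Phi^T/d_1+\eta^2\mathbf I.$$

The matrix $\Phi$ depends on $\beta$ through the residuals. Its derivative is $-\Psi$, where $\Psi$ has rows $\psi_i^T$ and $\psi=(x_sx_j)_{j<s\le m_0}$. Let $\dot H$ be the derivative of $H$. The Gaussian information formula gives

$$J=nm_0+m_1E\Big\{\mathbf 1^TH^{-1}\mathbf 1+\tfrac12\operatorname{tr}(H^{-1}\dot HH^{-1}\dot H)\Big\}. \tag{S.10}$$

For $i\ne l$, we have $E(\phi_i^T\phi_l)^2=E(\psi_i^T\phi_l)^2=d_1$. The Poincaré inequality gives $\operatorname{Var}|\phi|^2=O(m^3)$. Moreover,

$$\psi^T\phi=\sum_{j\le m_0}x_je_j\sum_{j<s\le m_0}x_s^2$$

is a sum of uncorrelated terms and has second moment $O(m^3)$. Since $n=o(m^2)$, it follows that

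$$E\|H-\mathbf I\|_F^2+E\|\dot H\|_F^2=O(n/m+n^2/m^2)=o(n).$$

We have $\|H^{-1}\|\le\eta^{-2}$, and $\eta$ is fixed. The trace term in (S.10) therefore has expectation $o(n)$. By the symmetry of the rows of $\Phi$,

$$E\mathbf 1^TH^{-1}\mathbf 1=E\operatorname{tr}H^{-1}\le n+\eta^{-2}\sqrt n\,E\|H-\mathbf I\|_F=n+o(n).$$

Thus $J\le nm\{1+o(1)\}$. Lemma 2, applied with $w=n\inf_{\mathcal A}\mathcal I_0(P_A)$, proves (c). ∎

## References

Alvarez, J. and Arellano, M. (2003). The time series and cross-section asymptotics of dynamic panel data estimators. *Econometrica* **71** 1121–1159.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18** 425–442.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* **62** 657–681.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

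Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34** 305–334.

Dicker, L. H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electron. J. Stat.* **7** 1806–1834.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics* **117** 55–93.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Hahn, J. (2002). Optimal inference with many instruments. *Econometric Theory* **18** 140–168.

Kézdi, G., Hahn, J. and Solon, G. (2002). Jackknife minimum distance estimation. *Econom. Lett.* **76** 35–45.

Koenker, R. and Machado, J. A. F. (1999). GMM inference when the number of moment conditions is large. *J. Econometrics* **93** 327–344.

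Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015** 12991–13008.

Lai, T. L. and Small, D. (2007). Marginal regression analysis of longitudinal data with time-dependent covariates: A generalized method-of-moments approach. *J. R. Stat. Soc. Ser. B* **69** 79–99.

Lavenberg, S. S. and Welch, P. D. (1981). A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Sci.* **27** 322–335.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50** 2157–2178.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Comm. Statist. Simulation Comput.* **23** 939–951.

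Shi, X., Ibrahim, J. G., Lieberman, J., Styner, M., Li, Y. and Zhu, H. (2011). Two-stage empirical likelihood for longitudinal neuroimaging data. *Ann. Appl. Stat.* **5** 1132–1158.

Tropp, J. A. (2015). Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance* 67–101. Birkhäuser.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.
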